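# On-The-Fly Reachability of Unknown Systems: When Side Information Improves Predictions but Not Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much side information can tighten guaranteed, data-driven over-approximations of reachable sets. The dynamics are control-affine, bounded and Lipschitz on $\mathbb R^n$. The side information consists of linear constant-coefficient differential relations whose characteristic variety has dimension $d$. From $N$ exact samples at uniformly random states with exciting inputs, every consistent model predicts with root-mean-square error at most $N^{-1/d+o(1)}$ when $d\ge2$. We show that guarantees can lag far behind. For every $n\ge100$, we construct side information with $d\le8\lceil\sqrt n\rceil+3$ under which every sound short-horizon over-approximation has width at least of order $N^{-1/n}$ at most initial states. This holds for every data set and every true system that meets the Lipschitz and range bounds with a margin. `DaTaReach` attains this width on a grid without the side information. The relations may have high order, or first order if the system has many inputs. Conversely, side information with $d(d+2)<2n$ always improves the exponent on the random samples above. The smallest dimension at which side information can fail to improve the order of the guarantee is therefore $\Theta(\sqrt n)$.

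## I. Introduction

Suppose that a system with unknown dynamics has produced a record of its states, state derivatives and inputs, and that we must bound where it can go next. With only Lipschitz bounds, accuracy $\varepsilon$ in $n$ dimensions takes about $\varepsilon^{-n}$ samples. Physical knowledge is the natural remedy, because it rules out most of the candidate models.

Djeumou, Vinod, Goubault, Putot and Topcu [1] build `DaTaReach` and `DaTaControl` on this idea. `DaTaReach` combines the samples with side information, such as decoupling or constraints on Jacobians, and returns a set that certainly contains the next state. The width of that set drives the suboptimality bound for `DaTaControl`. The authors observe that richer side information gives tighter sets, and that certainty sometimes makes the sets conservative.

This paper determines how far any such algorithm can exploit linear differential side information. We measure its strength by a dimension $d$, which plays the role of $n$ in the prediction error. One might hope that a better contractor would also replace $n$ by $d$ in the guarantee. We show that this is impossible, even for some side information with $d=O(\sqrt n)$.

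**Contributions.** Our main result is a lower bound for arbitrary data sets, assuming that the Lipschitz and range bounds hold with a margin (Theorems 1 and 2). For $n\ge100$, there is side information with $d\le8\lceil\sqrt n\rceil+3$ under which no sound algorithm improves on Lipschitz-only `DaTaReach` with grid data by more than a constant factor, over short horizons and at most initial states. A second construction uses gradient systems without inputs and only linear constraints on the Jacobian. It gives the analogous bound for differential inclusions built from uniformly random samples (Theorem 3). Finally, an upper bound for random samples shows that the order $\sqrt n$ is optimal (Theorem 4 and Corollary 1). The results concern exponents, and their constants depend on the dimensions.

**Related work.** Djeumou and Topcu [2] extend [1] to further dynamics and side information, without lower bounds. For Lipschitz information alone, the optimal enclosures are classical [3]. Huang et al. [4] bound the width of sound reachable tubes from below by placing a bump in a region without data. Liu et al. [5] prove minimax bounds for reachability from sampled endpoints. Neither considers differential relations. Such relations exclude compactly supported bumps whenever $d<n$.

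Side information is known to help prediction [6], and minimax rates are available for physics-informed regression [7], [8]. Our prediction bound is a noiseless counterpart, proved by standard methods. Optimal recovery under elliptic equations is studied in [9]. Uniform approximation from samples can lose the square root of the dimension of the approximating space [10], [11], and our upper bound pays this loss. To our knowledge, the lower bounds and the threshold $\Theta(\sqrt n)$ are new.

We borrow several tools. The distortion estimate for random projections follows Matoušek [12]. Related estimates appear in comparisons of sliced and ordinary Wasserstein distances [13], [14]. We also use McShane's extension formula [15] and the spaces of high-rank matrices of [16], [17].

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, and $t_+=\max(t,0)$. The closed ball of radius $R$ about the origin is $B_R$. The Jacobian of $g$ is $Dg$, and bounds on it hold almost everywhere. Positive constants $c,C$ may depend on the dimensions, the input set, the side information and the bounds $L,M$ below. They never depend on the data, $N$ or $\Delta t$.

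### A. Linear Differential Relations

Let $A(\xi)$ be a matrix with $k$ columns whose entries are real polynomials in $\xi\in\mathbb R^n$. In each row, the entries are homogeneous of a common degree. The relations have *first order* if every row has degree one. A Lipschitz function $H:\mathbb R^n\to\mathbb R^k$ is *admissible* if $A(\partial)H=0$ in the sense of distributions. Admissibility is preserved by translations, dilations, linear combinations and locally uniform limits.

**Definition 1 (Dimension).** The characteristic variety of $A$ is
$$\Lambda=\{\xi\in\mathbb R^n:\ker A(\xi)\ne\{0\}\}.$$
The *dimension* of the relations is the dimension of this real algebraic set.

The Fourier transform of a bounded admissible function is supported in $\Lambda$. Indeed, $A\widehat H=0$, and $A$ has a smooth left inverse off $\Lambda$.

### B. Known Results

**Fact 1 (Macaulay's bound [18]).** If forms of degree $q$ in $q$ variables have no common nonzero complex root, their ideal contains every form of degree $q(q-1)+1$.

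**Fact 2 (Volume of tubes [19]).** If $\dim\Lambda\le d$ and $0<r\le R$, the points of $B_R$ within distance $r$ of $\Lambda$ have volume at most $CR^dr^{n-d}$.

**Fact 3 (Stationary phase [20, Ch. VIII]).** Consider a smooth family of real phases $\phi_t$, with $t$ in a compact set. Suppose that, at $z_0$, each phase has a nonzero gradient or a Hessian of rank at least $2a$. For smooth $w$ supported sufficiently near $z_0$, we have $|\int e^{i\lambda\phi_t}w\,dz|\le C\lambda^{-a}$, uniformly in $t$ and $\lambda\ge1$.

## III. Problem Statement

We consider the system
$$\dot x=f(x)+G(x)u=F(x)\bar u,\qquad F=[f,G],\quad\bar u=(1,u).$$
We regard $F(x)$ as a vector in $\mathbb R^k$, with $k=n(m+1)$. The input set $\mathcal U\subset\mathbb R^m$ is a bounded box containing $0,e_1,\dots,e_m$, and $m=0$ is allowed. Samples lie in $\mathcal X=[-3,3]^n$, and initial states lie in $\mathcal X_0=[-1,1]^n$.

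**Side information 1 (Linear differential relations).** We know that $A(\partial)F=0$ on $\mathbb R^n$.

First-order relations are linear equations among the entries of the Jacobians of $f$ and $G$. They include the decoupling of [1].

A *model* is a function $F$ that satisfies Side information 1 and whose entries are $L$-Lipschitz and bounded by $M$ on $\mathbb R^n$. Its trajectory from $x$ under a constant input $u$ is $x^F(t;x,u)$. We write $\beta$ for a common Lipschitz constant of all the fields $F(\cdot)\bar u$.

**Assumption 1 (Loose bounds).** The true dynamics $F$ are a model whose entries are $L/2$-Lipschitz and bounded by $M/2$.

The data are $\mathscr T_N=\{(x_i,\dot x_i,u_i)\}_{i=1}^N$, where $\dot x_i=F(x_i)\bar u_i$. A model is *consistent* if it reproduces these samples. Define
$$\mathcal R(x,u,\Delta t)=\{x^{F'}(\Delta t;x,u):F'\text{ is a consistent model}\}.$$
An over-approximation is *sound* if it contains this set, as the output of `DaTaReach` does.

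**Example 1 (Lipschitz bounds alone).** Sample each of the inputs $0,e_1,\dots,e_m$ on a grid in $\mathcal X$ of spacing $r=O(N^{-1/n})$. Lemmas 1 and 2 of [1] then enclose $f$, and in turn $G$, in intervals of width $O(r)$. Run `DaTaReach` with a step $\delta\le r$ that divides $\Delta t$. By [1, Theorem 3], the widths satisfy $w_{j+1}\le w_j+C\delta(r+w_j+\delta)$. For short horizons, the final width is thus $O(\Delta t\,N^{-1/n})$.

**Definition 2 (Ineffective side information).** Side information is *ineffective* if there are $c,\tau>0$ with the following property. Take any $F$ satisfying Assumption 1, any data set $\mathscr T_N$, and any $u\in\mathcal U$, $\Delta t\in(0,\tau]$ and $\gamma\in(0,1)$. For all $x\in\mathcal X_0$ outside a set of volume at most $\gamma$, the width of $\mathcal R(x,u,\Delta t)$ in each coordinate is at least
$$c\,\Delta t\,(\gamma/N)^{1/n}.\tag{1}$$

With ineffective side information, no choice of samples and no amount of computation improves the order in Example 1.

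**Problem 1 (Limits of side information).** Determine how small the dimension of ineffective side information can be.

**Example 2 (Decoupling).** If $F$ depends on only $d$ known coordinates, then $\Lambda$ is a $d$-dimensional subspace. A grid in those coordinates gives width $O(\Delta t\,N^{-1/d})$. This side information is therefore ineffective only when $d=n$.

## IV. Lower Bounds on Sound Over-Approximations

### A. A Sufficient Condition

We first consider relations that admit ridge functions along many different projections.

**Definition 3 (Ridge family).** A *ridge family of exponent $a>0$* is a random collection of vectors $v_j\in\mathbb R^k$ and matrices $P_j\in\mathbb R^{q\times n}$, for $1\le j\le k$, such that:

- **(R1)** $\|P_j\|\le1$, and the matrix $[v_1,\dots,v_k]$ and its inverse have norm at most $C$.
- **(R2)** The function $x\mapsto v_j\varphi(P_jx)$ is admissible for every Lipschitz $\varphi:\mathbb R^q\to\mathbb R$.
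- **(R3)** $\Pr(|P_jx|\le t)\le C(t/|x|)^a$ for all $x\ne0$ and $t>0$.

**Theorem 1 (Lower bound for arbitrary data).** *Side information that has a ridge family of exponent $a$ with $a(a-6)>8n$ is ineffective.*

All proofs are in the Appendix. The idea is to average ridge functions into an admissible bump whose tail decays like $|x|^{-a}$. The tail is visible at the samples, so it must be cancelled there. A random projection distorts $S$ samples by only $O(S^{2/a})$, however they cluster. Ridge functions can therefore interpolate the tail at that cost in the Lipschitz constant. When $a$ is a large enough multiple of $\sqrt n$, the decay outweighs the cost. We then place the corrected bumps along the trajectory.

### B. Ineffective Side Information of Small Dimension

**Theorem 2 (Construction).** *Let $n\ge100$. For every $m\ge0$, there is ineffective side information of dimension at most $8\lceil\sqrt n\rceil+3$. It can be chosen to have first order if $m+1=\binom{q^2}{q-1}$, where $q=4\lceil\sqrt n\rceil+2$.*

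The construction uses a $q$-parameter family of projections onto $\mathbb R^q$. Their row spaces sweep out a set of dimension at most $2q-1$, yet any fixed vector is rarely close to their kernels.

**Remark 1 (Scope).** The proof adds to $F$ a function $H$ that vanishes at every sampled state. The bound (1) thus survives bounded measurement noise. With a smaller $c$, it also survives further range or gradient bounds that $F$ meets with a fixed margin. It limits the width factor in the suboptimality bound of [1, Theorem 5], whichever sound enclosure is used.

**Remark 2 (Single trajectories).** The data may come from one trajectory with adaptively chosen inputs. Suppose also that $G$ has uniformly full row rank and that the input stays a fixed distance inside $\mathcal U$. For large $N$, the perturbed model $[f',G']=F+H$ then follows the same path under the input $u-G'(x)^\dagger H(x)\bar u$. This input equals $u$ at every sampling time, so both systems generate the same record. We make no claim about algorithms that use information beyond $\mathscr T_N$, such as the inputs between samples.

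### C. Gradient Systems

Theorem 2 uses either relations of higher order or many inputs. For differential inclusions built from random samples, neither is needed.

**Theorem 3 (Constraints on one Jacobian).** *Let $n\ge32$ and $m=0$. There are symmetric matrices $Q_i$ such that the side information*
$$Df=(Df)^{\mathsf T},\qquad\operatorname{tr}(Q_iDf)=0\ \text{ for all }i\tag{2}$$
*has dimension at most $5\sqrt n+3$ and the following property. Let Assumption 1 hold, and let the sampled states be independent and uniform on $\mathcal X$. Fix $x\in\mathcal X$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, the values $f'(x)$ of the consistent models cover the ball of radius $c_\gamma N^{-1/n}$ about $f(x)$. Here $c_\gamma>0$ is independent of $f$, $x$ and $N$.*

## V. Upper Bounds and the Threshold

We now show that side information of small dimension always improves predictions, and that it improves guarantees once $d$ is below about $\sqrt{2n}$.

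**Theorem 4 (Predictions and guarantees).** *Let the side information have dimension at most $d$, where $d\ge2$. Let the sampled states be independent and uniform on $\mathcal X$, and let the inputs cycle through $0,e_1,\dots,e_m$. There is $\tau>0$ such that, for each $\alpha>0$, the following hold with probability tending to one as $N\to\infty$, for all $u\in\mathcal U$ and $\Delta t\in(0,\tau]$.*

*(a) Every consistent model $F'$ satisfies*
$$\big\|x^{F'}(\Delta t;\cdot,u)-x^F(\Delta t;\cdot,u)\big\|_{L^2(\mathcal X_0)}\le C_\alpha\Delta t\,N^{-1/d+\alpha}.$$

*(b) Every $x\in\mathcal X_0$ satisfies*
$$\operatorname{diam}\mathcal R(x,u,\Delta t)\le C_\alpha\Delta t\,N^{-\frac{2}{d(d+2)}+\alpha}.$$

Under the side information of Theorem 2, prediction to accuracy $\varepsilon\Delta t$ takes $\varepsilon^{-O(\sqrt n)}$ samples, whereas a sound enclosure of that width at most states needs order $\varepsilon^{-n}$. Each consistent model is accurate at most states, but at most states some consistent model is inaccurate.

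**Corollary 1 (Threshold).** *For $n\ge100$ and every $m\ge0$, the smallest dimension $d^\star$ of ineffective side information satisfies*
$$\sqrt{2n+1}-1\le d^\star\le8\lceil\sqrt n\rceil+3.$$

*Proof.* Theorem 2 gives the upper bound. If $d(d+2)<2n$, apply Theorem 4(b) with $\max(d,2)$ and small $\alpha$. For large $N$, the resulting width contradicts (1). ∎

## VI. Conclusion

Linear differential side information can reduce the exponent of prediction from $n$ to $O(\sqrt n)$ while improving sound reachability by only a constant factor. The order $\sqrt n$ is optimal. We leave open the best constant in Corollary 1, and whether Theorem 2 holds with first-order relations and few inputs.

## Appendix

### Proof of Theorem 1

We first bound averages of ridge functions.

**Lemma 1 (Averaging).** *Let $E$ be an event of probability at least $1/2$. Let the random functions $\varphi_j$ be $\Theta$-Lipschitz and vanish outside $B_R$. Then $H(x)=\mathbb E[\sum_jv_j\varphi_j(P_jx)\mid E]$ is admissible, and*
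$$|H(x)|/R+|DH(x)|\le C\Theta\,(1+|x|/R)^{-a}.\tag{3}$$

*Proof.* Admissibility follows from (R2) and Fubini's theorem. Each summand is bounded by $C\Theta R$ and is $C\Theta$-Lipschitz. The $j$th summand vanishes throughout $x+B_R$ unless $|P_jx|\le2R$. By (R3), this event has conditional probability at most $C(1+|x|/R)^{-a}$. ∎

**Lemma 2 (Local interpolation).** *Let $Y\subset\mathbb R^n$ have at most $S$ points, where $S\ge1$. Let $g:\mathbb R^n\to\mathbb R^k$ be $1$-Lipschitz and vanish outside $B_R$. Then some admissible $H$ equals $g$ on $Y$ and satisfies (3) with $\Theta=CS^{2/a}$.*

*Proof.* We may assume that $Y$ is nonempty. Let $E$ be the event that $|P_j(y-y')|\ge|y-y'|/\Theta$ for all $j$ and all $y,y'\in Y$. Its complement has probability at most $CS^2\Theta^{-a}$. This is at most $1/2$ if $\Theta\ge1$ is a large multiple of $S^{2/a}$.

Write $g=\sum_jg_jv_j$. By (R1), each $g_j$ is $C_1$-Lipschitz for a constant $C_1$. Define $\varphi_j=\varphi_j^+-\varphi_j^-$, where
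$$\varphi_j^\pm(z)=\max_{y\in Y}\big(\pm g_j(y)-C_1\Theta|z-P_jy|\big)_+.$$
On $E$, we have $\varphi_j^\pm(P_jy)=(\pm g_j(y))_+$ for $y\in Y$, and hence $\varphi_j(P_jy)=g_j(y)$. The function $\varphi_j$ is $2C_1\Theta$-Lipschitz. It vanishes outside $B_{2R}$, because $|g_j|\le C_1R$ and $g_j$ vanishes outside $B_R$. Lemma 1 now applies. ∎

Next, we interpolate at all distances with a uniform constant. For locally Lipschitz $g$, put
$$\|g\|_{(s)}=\operatorname*{ess\,sup}_x\ \langle x\rangle^s\big(|g(x)|/\langle x\rangle+|Dg(x)|\big).$$
Let $b=a/2$ and $s_0=b-4n/a$. The hypothesis $a(a-6)>8n$ says that $s_0>3$. Let $\psi(x)=\min(1,(2-2|x|)_+)$, which equals one on $B_{1/2}$ and zero for $|x|\ge1$.

**Lemma 3 (Global interpolation).** *Let $Y$ be finite, with $\#(Y\cap B_\rho)\le\rho^n$ for all $\rho\ge1$. If $\|g\|_{(b)}<\infty$, then some admissible $H$ equals $g$ on $Y$ and satisfies $\|H\|_{(3)}\le C\|g\|_{(b)}$.*

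*Proof.* Normalize $\|g\|_{(b)}=1$. Set $R_j=2^j$ and $T_j=\kappa R_j^2$, with $\kappa\ge2$ to be chosen. Decompose $g=\sum_{j\ge0}g_j$, where
$$g_0=\psi g,\qquad g_j=\big(\psi(\cdot/R_j)-\psi(\cdot/R_{j-1})\big)g\quad(j\ge1).$$
Each $g_j$ is $CR_j^{-b}$-Lipschitz and vanishes outside $B_{R_j}$. Lemma 2 with $S=T_j^n$ gives an admissible $H_j$ that equals $g_j$ on $Y\cap B_{T_j}$ and satisfies
$$|H_j|/R_j+|DH_j|\le C\kappa^{2n/a}R_j^{-s_0}(1+|x|/R_j)^{-a}.\tag{4}$$

Let $r_j=(1-\psi(\cdot/T_j))H_j$. We claim that $H_j=g_j+r_j$ at every $y\in Y$. There are three cases.

- If $|y|\le T_j/2$, then $r_j(y)=0$ and $H_j(y)=g_j(y)$.
- If $T_j/2<|y|\le T_j$, then all three values vanish, since $T_j/2\ge R_j$.
- If $|y|>T_j$, then $g_j(y)=0$ and $r_j(y)=H_j(y)$.

Thus $g=\sum_jH_j+g'$ on $Y$, where $g'=-\sum_jr_j$.

On the support of $r_j$, we have $|x|\ge\kappa R_j^2/2\ge R_j$. Since $a=2b$,
$$\langle x\rangle^b(1+|x|/R_j)^{-a}\le C(R_j^2/|x|)^b\le C\kappa^{-b}.$$
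The cutoff in $r_j$ has gradient at most $1/R_j$. Therefore (4) gives
$$\|g'\|_{(b)}\le C\kappa^{2n/a-b}\sum_jR_j^{-s_0},$$
with $C$ independent of $\kappa$. Since $b>2n/a$, we can fix $\kappa$ so that this is at most $1/2$.

Finally, (4) and $\langle x\rangle\le R_j(1+|x|/R_j)$ give $\|H_j\|_{(3)}\le CR_j^{3-s_0}$, which is summable. Repeat the construction with $g'$, and continue. The resulting geometric series converges to the required $H$. ∎

**Lemma 4 (Hidden bump).** *Let $\ell(V)$ be one coordinate of $V\bar u$, where $u\in\mathcal U$. There is $c_0>0$ such that, for every $\omega\in(0,1)$, there is $\rho_0\ge1$ with the following property. If $Y$ is finite and $\#(Y\cap B_\rho)\le(\rho/\rho_0)^n$ for all $\rho>0$, then some admissible $H$ vanishes on $Y$ and satisfies*
$$\|H\|_{(3)}\le C,\qquad\ell(H(x))\ge c_0\mathbf 1_{\{|x|\le1/2\}}-\omega\langle x\rangle^{-2}.$$
*The constants are uniform in $\ell$, and $C$ is independent of $\omega$.*

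*Proof.* Let $H^0(x)=\mathbb E\sum_j\ell(v_j)v_j(1-|P_jx|)_+$. Then $\ell(H^0)\ge0$. By (R1) and $\|\ell\|\ge1$, we have $\ell(H^0)\ge c_0$ on $B_{1/2}$. Lemma 1 gives $|H^0|+|DH^0|\le C\langle x\rangle^{-a}$.

No point of $Y$ has norm below $\rho_0$. Hence $g=(1-\psi(\cdot/\rho_0))H^0$ equals $H^0$ on $Y$, and $\|g\|_{(b)}\le C\rho_0^{-b}$. Lemma 3 gives an admissible $H^1$ that equals $H^0$ on $Y$, with $\|H^1\|_{(3)}\le C\rho_0^{-b}$. Take $H=H^0-H^1$ with $\rho_0$ large. ∎

We now prove the theorem. Let $\omega$ be a small constant, fixed below, and take $\rho_0$ from Lemma 4. Let $\beta\tau\le1/4$ and $\varepsilon=c_1(\gamma/N)^{1/n}\le1$. Write $x(t)=x^F(t;x,u)$.

*Step 1: most trajectories are often far from the data.* Call $z$ *clear* if
$$\#\{i:|x_i-z|\le\rho\varepsilon\}\le(\rho/\rho_0)^n\quad\text{for all }\rho>0.$$
A point that is not clear is the center of a ball whose volume is at most $C(\rho_0\varepsilon)^n$ times the number of samples in it. By Vitali's covering lemma, these points have total volume at most $C(\rho_0\varepsilon)^nN$.

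The map $x\mapsto x(t)$ has an $e^{\beta t}$-Lipschitz inverse. For small $c_1$ and each $t\le\tau$, the states $x$ for which $x(t)$ is not clear thus have volume at most $\gamma/2$. By Fubini's theorem and Markov's inequality, outside a set of volume at most $\gamma$ the trajectory is clear for at least half of $[0,\Delta t]$. Fix such an $x$.

*Step 2: placing the bumps.* Let $V=|\dot x(0)|$. Grönwall's inequality gives $|\dot x(t)-\dot x(0)|\le(e^{\beta t}-1)V\le V/2$. Hence
$$\tfrac12V|t-t'|\le|x(t)-x(t')|\le\tfrac32V|t-t'|.$$
Divide $[0,\Delta t]$ into $J=\max(1,\lceil3V\Delta t/\varepsilon\rceil)$ equal intervals. The path over each interval has diameter at most $\varepsilon/2$. Whenever the $j$th piece contains a clear point, choose one and call it $z_j$. At least $J/2$ pieces are chosen.

If $J\ge2$, then $V\Delta t/J\ge\varepsilon/6$, so $|z_i-z_j|\ge(|i-j|-1)\varepsilon/12$. In all cases, an absolute constant $C_0$ therefore satisfies
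$$\sum_j\langle(y-z_j)/\varepsilon\rangle^{-2}\le C_0\quad\text{for all }y\in\mathbb R^n.\tag{5}$$

Apply Lemma 4 to each set $\{(x_i-z_j)/\varepsilon\}_i$ to obtain $H_j$. Put
$$H(y)=\sum_j\varepsilon H_j\big((y-z_j)/\varepsilon\big).$$
This function is admissible and vanishes at every $x_i$. By (5), $|H|\le C\varepsilon$ and $|DH|\le C$. For $\omega\le c_0/(4C_0)$,
$$\int_0^{\Delta t}\ell\big(H(x(t))\big)\,dt\ge\Big(\frac{c_0}2-C_0\omega\Big)\varepsilon\Delta t\ge\frac{c_0}4\varepsilon\Delta t.$$

*Step 3: separating the trajectories.* By Assumption 1, $F'=F+c_2H$ is a consistent model for a small constant $c_2$. The difference $e(t)=x^{F'}(t;x,u)-x(t)$ satisfies
$$|\dot e-c_2H(x(t))\bar u|\le\beta|e|.$$
Grönwall's inequality gives $|e(t)|\le Cc_2\varepsilon t$. The coordinate of $e(\Delta t)$ selected by $\ell$ is therefore at least $c_2\varepsilon\Delta t\,(c_0/4-C\beta\Delta t)$. Decreasing $\tau$ proves (1). ∎

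### Proof of Theorem 2

Write $\sigma=\lceil\sqrt n\rceil$. We recall a construction from [16], [17].

**Lemma 5 (High-rank matrices).** *For an integer $a\ge1$, let $q=a+\sigma-1$. There are $W_1,\dots,W_n\in\mathbb R^{q\times q}$ such that $W(x)=\sum_ix_iW_i$ has rank at least $a$ for every real $x\ne0$.*

*Proof.* On each diagonal of length $p\ge a$, place the values at $1,\dots,p$ of a polynomial of degree at most $p-a$. Set the other entries to zero. These matrices form a space of dimension $\sigma^2\ge n$. The uppermost nonzero diagonal of a nonzero member has at least $a$ nonzero entries. Their rows and columns form an invertible triangular submatrix. ∎

Take $a=3\sigma+3$, so that $q=4\sigma+2$. Since $n\ge100$, we have $a(a-6)=9\sigma^2-9>8n$ and $2q-1<n$. Define
$$P_\theta x=W(x)\theta,\qquad\xi(\eta,\theta)=P_\theta^{\mathsf T}\eta=(\eta^{\mathsf T}W_i\theta)_{i=1}^n.$$

We may assume that
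$$\xi(\eta,\theta)\ne0\quad\text{for all nonzero }\eta,\theta\in\mathbb C^q.\tag{6}$$
Indeed, the tuples $(W_i)$ that violate (6) form an algebraic set, by elimination over projective space. This set is proper: (6) holds if $2q-1$ coordinates of $\xi$ are the coefficients of the product of the polynomials with coefficients $\eta$ and $\theta$. An arbitrarily small real perturbation thus achieves (6). It preserves the conclusion of Lemma 5 by compactness of the unit sphere.

By the same compactness, the $a$th singular value of $W(x)$ is at least $c|x|$. The inequality $|P_\theta x|\le t$ therefore confines $a$ orthogonal coordinates of $\theta$ to intervals of length $Ct/|x|$. This proves (R3) when $\theta$ is uniform on any fixed ball. Once the balls are chosen, scaling the $W_i$ ensures $\|P_\theta\|\le1$.

Let $Z\subset\mathbb C^n$ be the Zariski closure of the image of $\xi$. Since $\xi(s\eta,\theta/s)=\xi(\eta,\theta)$, its dimension is at most $2q-1=8\sigma+3$. The same bound holds for the real dimension of $Z\cap\mathbb R^n$. By Theorem 1, it remains to find relations with $\Lambda\subset Z$ that satisfy (R1) and (R2).

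*Relations of arbitrary order.* Choose finitely many real homogeneous generators $Q$ of the ideal of $Z$. Impose $Q(\partial)F=0$ on every entry, for every generator. Then $\Lambda=Z\cap\mathbb R^n$. The polynomial $\eta\mapsto Q(P_\theta^{\mathsf T}\eta)$ is zero, so $Q(\partial)$ annihilates $\varphi(P_\theta x)$ for smooth $\varphi$. By approximation, it does so for Lipschitz $\varphi$. Take the $v_j$ to be the standard basis and $P_j=P_\theta$, with $\theta$ uniform on a ball.

*Relations of first order.* Let $\mathcal P$ be the space of real forms of degree $q(q-1)+1$ in $\theta$. Its dimension is $\binom{q^2}{q-1}=m+1$. Identify $\mathbb R^{m+1}$ with the dual of $\mathcal P$, and let $v(\theta)$ be evaluation at $\theta$. Require the Jacobian of each row of $F$ to lie in
$$K=\operatorname{span}\{v(\theta)\,\xi(\eta,\theta)^{\mathsf T}:\eta,\theta\in\mathbb R^q\}.$$

By the chain rule, a row equal to $v(\theta)\varphi(P_\theta x)$ meets this requirement. The evaluations span $\mathbb R^{m+1}$. We can therefore choose $m+1$ small balls such that one evaluation from each ball always gives a uniformly conditioned basis. Draw one $\theta$ uniformly from each ball, and place each $v(\theta)$ in each of the $n$ rows in turn. This gives (R1) and (R2).

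To prove $\Lambda\subset Z$, suppose that $\zeta\in\mathbb R^n\setminus Z$ and $v\zeta^{\mathsf T}\in K$. We must show that $v=0$. Let $\mu_I(\theta,\zeta)$ be the maximal minors of the $(q+1)\times n$ matrix formed by appending the row $\zeta^{\mathsf T}$ to $P_\theta$. They have degree $q$ in $\theta$ and are linear in $\zeta$.

For complex $\theta\ne0$, the matrix $P_\theta$ has rank $q$ by (6), and its row space lies in $Z$. The minors thus have no common nonzero root. By Fact 1, the products $w\,\mu_I(\cdot,\zeta)$, with $w$ a real form of the appropriate degree, span $\mathcal P$.

For each $w$ and $I$, the bilinear map $(v',\zeta')\mapsto v'\big(w\,\mu_I(\cdot,\zeta')\big)$ defines a linear functional on $\mathbb R^{(m+1)\times n}$. This functional vanishes on $K$, because $\mu_I(\theta,P_\theta^{\mathsf T}\eta)=0$. Hence $v$ annihilates all the products, and $v=0$. ∎

### Proof of Theorem 3

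*Step 1: the relations.* The characteristic variety of (2) is the common zero set of the quadratic forms $\xi^{\mathsf T}Q_i\xi$. Apply Lemma 5 with $a=\lceil\sqrt{2n}\rceil$, and put $d=2q+1$. Then
$$d\le5\sqrt n+3<n,\qquad a<n,\qquad a^2+a>2n.$$

Write $\xi=(z,\zeta)$, where $z=(z_0,\eta,\theta)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$ and $\zeta\in\mathbb R^{n-d}$. Start with the forms $z_0\zeta_i-\eta^{\mathsf T}W_i\theta$, for $i\le n-d$. Near $z^*=(1,0,0)$ and $\zeta=0$, their zero set is a graph $\zeta=\Phi(z)$. For every $t\ne0$, the Hessian of $t\cdot\Phi$ at $z^*$ has rank $2\operatorname{rank}(\sum_it_iW_i)\ge2a$.

By the implicit function theorem and compactness, both properties survive a small perturbation of the forms. A generic perturbation makes their complex zero set $d$-dimensional. Fix such forms $Q_i$.

*Step 2: an admissible kernel.* Let $\mu$ be a nonzero, smooth, nonnegative measure on a small patch of the graph about $z^*$. For unit vectors $(s,t)$, the phases $s\cdot z+t\cdot\Phi(z)$ satisfy Fact 3. The Fourier transform of any smooth multiple of $\mu$ is therefore $O(\langle y\rangle^{-a})$. In particular, $\mu$ is not supported in a hyperplane through the origin. Thus
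$$\Psi(y)=\Big(\int\xi\xi^{\mathsf T}\cos(\xi\cdot y)\,d\mu\Big)\Big(\int\xi\xi^{\mathsf T}d\mu\Big)^{-1}$$
is well defined. Its columns are admissible, $\Psi(0)=I$, and $|\Psi|+|D\Psi|\le C\langle y\rangle^{-a}$.

*Step 3: interpolation.* Put $\varepsilon=N^{-1/n}$, $y_0=0$ and $y_i=(x_i-x)/\varepsilon$. Each $y_i$ with $i\ge1$ has density at most $1/N$. Define
$$\mathcal E=\sum_i\langle y_i\rangle^{-a^2-a}+\sum_{\substack{i\ne j\\|y_i-y_j|\le\langle y_i\rangle}}\langle y_i\rangle^{-a^2}|y_i-y_j|^{-a}.$$
By independence and $a<n$,
$$\mathbb E\,\mathcal E\le C+C\int\langle y\rangle^{n-a^2-a}\,dy\le C.$$
Hence $\mathcal E\le C/\gamma$ with probability at least $1-\gamma$. Work on this event. For every $j$,
$$\sum_{i\ne j}\langle y_i\rangle^{-a^2}\big(|y_i-y_j|^{-1}+\langle y_i\rangle^{-1}\big)^a\le2^a\mathcal E.\tag{7}$$

Let $\delta_i=\delta\langle y_i\rangle^{-a}$, with $\delta\le1$. For vectors $p_i\in\mathbb R^n$, consider
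$$h(y)=\sum_{i=0}^N\delta_i\,\Psi\big((y-y_i)/\delta_i\big)\,p_i.$$
Using $\langle y_j\rangle\le\langle y_i\rangle+|y_i-y_j|$ and (7), we obtain
$$|h(y_j)/\delta_j-p_j|\le C\delta^a\mathcal E\max_i|p_i|.$$
Choose $\delta=\delta(\gamma)$ so that $C\delta^a\mathcal E\le1/2$. Given $|e|\le1$, a Neumann series yields vectors with $|p_i|\le2$ such that $h(0)=\delta e$ and $h(y_j)=0$ for $j\ge1$.

For any $y$, let $y_j$ be the nearest of the points. Then $|y-y_i|\ge|y_i-y_j|/2$ for $i\ne j$. By (7), $|h(y)|+|Dh(y)|\le C(1+\delta^a\mathcal E)\le C$. Thus $f+c\varepsilon h((\cdot-x)/\varepsilon)$ is a consistent model for a small constant $c$. Its value at $x$ is $f(x)+c\varepsilon\delta e$. ∎

### Proof of Theorem 4

Fix $d'\in(d,d+1)$. Constants in this proof may depend on $d'$. Let $\mathcal G$ be the class of real $1$-Lipschitz functions on $\mathbb R^n$ that are bounded by one and have Fourier transform supported in $\Lambda$.

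*Step 1: trigonometric approximation.* Fix a smooth cutoff $\chi$ supported in $(-\pi,\pi)^n$. For $g\in\mathcal G$, let $g_\nu$, $\nu\in\mathbb Z^n$, be the Fourier coefficients of $\chi g$. Choose a Schwartz function $w$ whose transform takes values in $[0,1]$, equals one near zero, and is supported in the open unit ball. Put $w_r=r^nw(r\,\cdot)$.

If $r=\operatorname{dist}(\nu,\Lambda)\ge1$, the support condition gives $\int(\chi*w_r)\,g\,e^{-i\nu\cdot x}dx=0$. All moments of $w$ of positive order vanish, so
$$|g_\nu|\le\|\chi-\chi*w_r\|_{L^1}\le C_sr^{-s}\quad\text{for every }s.\tag{8}$$

For $\lambda\ge2$, let
$$\Gamma_\lambda=\{\nu\in\mathbb Z^n\cap B_\lambda:\operatorname{dist}(\nu,\Lambda)\le\lambda^{(d'-d)/n}\}.$$
Fact 2 gives $\#\Gamma_\lambda\le C\lambda^{d'}$. Convolving the periodic extension of $\chi g$ with $w_\lambda$ changes it by at most $C/\lambda$. By (8), so does subsequently dropping the frequencies outside $\Gamma_\lambda$. Hence, on $[-\pi,\pi]^n$,
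$$\Big|\chi g-\sum_{\nu\in\Gamma_\lambda}\widehat w(\nu/\lambda)\,g_\nu e^{i\nu\cdot x}\Big|\le C/\lambda.\tag{9}$$

*Step 2: the mean-square bound.* Take $\chi=1$ on $\mathcal X$. By (9) and the volumetric covering bound, $\mathcal G$ has a uniform $\delta$-net on $\mathcal X$ whose cardinality has logarithm at most $C\delta^{-d'}\log(2/\delta)$. Fix such a net for each dyadic $\delta\in[1/N,1]$, and put $p_\delta=C'\delta^{-d'}(\log N)/N$.

Draw $N'=\lfloor N/(m+1)\rfloor$ independent uniform points. Suppose that a net element exceeds $\delta$ in absolute value on more than a fraction $p_\delta$ of $\mathcal X$. The points all miss that set with probability at most $e^{-p_\delta N'}$. For large $C'$, a union bound shows that, with probability at least $1-1/N$, no such set is missed.

On this event, let $g\in\mathcal G$ vanish at the points. Its nearest net element is at most $\delta$ in absolute value there. Hence $|g|>2\delta$ on at most a fraction $p_\delta$ of $\mathcal X$. Since $d'>2$, summing over dyadic $\delta$ gives
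$$\|g\|_{L^2(\mathcal X)}^2\le CN^{-2}+C\sum_\delta\delta^2\min(1,p_\delta)\le C\Big(\frac{\log N}N\Big)^{2/d'}.\tag{10}$$

*Step 3: the uniform bound.* Now take $\chi$ supported in $\mathcal X$ and equal to one on $[-2,2]^n$. By (9), the Cauchy–Schwarz inequality and Parseval's identity,
$$\sup_{[-2,2]^n}|g|\le C/\lambda+C\lambda^{d'/2}\|g\|_{L^2(\mathcal X)}.$$
Optimizing $\lambda$ and using (10) yields
$$\sup_{[-2,2]^n}|g|\le C\Big(\frac{\log N}N\Big)^{\frac2{d'(d'+2)}}.\tag{11}$$

*Step 4: trajectories.* Let $F'$ be consistent, and put $H=F'-F$. For each $u\in\{0,e_1,\dots,e_m\}$, every component of $H\bar u$ lies in $C\mathcal G$ and vanishes at the states sampled with that input. With probability at least $1-(m+1)/N$, the bounds (10) and (11) hold for all these components and all $F'$. By linearity, they then hold for every $u\in\mathcal U$.

Choose $\tau$ so that trajectories from $\mathcal X_0$ remain in $[-2,2]^n$ up to time $\tau$. Grönwall's inequality gives
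$$|x^{F'}(\Delta t;x,u)-x^F(\Delta t;x,u)|\le e^{\beta\Delta t}\int_0^{\Delta t}\big|H(x^F(t;x,u))\,\bar u\big|\,dt.$$
Take $d'$ sufficiently close to $d$. Part (b) follows from (11). Part (a) follows from (10) and Minkowski's inequality, since the flow has an $e^{\beta t}$-Lipschitz inverse. ∎
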